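# Ranked Voting on Social Networks: A Short Proof for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Procaccia, Shah, and Sodomka proved that pairwise-majority consistent rules, strict positional scoring rules, and the modal ranking rule recover the true ranking from a large electorate whose votes are correlated by conversations on a social network. Their theorem requires that well-connected voters spread their trust over many conversations. We give a short, self-contained proof based on two elementary facts: the network at most doubles the variance of a tally, and correcting the order of two alternatives makes a vote more likely. The proof never refers to degrees. It also removes the requirement on the voters' weights and gives an explicit error bound that holds for every network.

## 1 Introduction

When votes are noisy estimates of a true ranking, a basic test of a voting rule is whether it is *accurate in the limit*: its probability of returning the true ranking should tend to 1 as the electorate grows [Caragiannis *et al.*, 2013]. For independent votes, this is usually verified in two steps. One shows that each vote leans toward the truth, and then applies the law of large numbers.

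Procaccia et al. [2015] study votes that are not independent. Each edge of a social network hosts a conversation that produces Gaussian estimates of the qualities of the alternatives, and each voter ranks the alternatives by a weighted average of her conversations. Their main theorem establishes accuracy in the limit for three kinds of rules, under a condition on the weights.

Both steps of their proof are complicated by voters of high degree. Such a voter may be correlated with many others, so the electorate is split at a degree threshold and the two parts are treated by different methods. Her estimates may also have arbitrarily small variance, so the single-vote bounds of Jiang et al. [2014] have to be reworked. Our aim is to

> *... prove the theorem from first principles, by one argument that treats all voters alike.*

**Our Approach and Results.** A voter may take part in many conversations, but a conversation has only two participants. Revealing the conversations one at a time therefore shows that a tally has at most twice the variance it would have under independence (Lemma 1). This replaces the degree threshold, the Gaussian tail estimates, and the condition on the weights.

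For a single vote, we exchange two coordinates in the Gaussian density (Lemma 2). The resulting bound is uniform because, whatever the variance, a voter's errors fall in the true order with probability exactly $1/m!$, where $m$ is the number of alternatives. This replaces the two appendix lemmas of Procaccia et al., including their compactness arguments and their reliance on Jiang et al.

These two lemmas yield the main theorem of Procaccia et al. for arbitrary weights (Section 5). The first lemma alone yields their positive result for unequal variances, again for arbitrary weights (Section 6).

## 2 Related Work

The closest work is that of Procaccia et al. [2015], whose model extends the two-alternative model of Conitzer [2013]. We know of no other proof of their theorem. We keep their reduction of each rule to finitely many comparisons of tallies, their use of Chebyshev's inequality, and their sorting argument for the modal ranking rule.

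Both of our lemmas have precedents. The variance inequality in Lemma 1 is the case $r=2$ of the *variance drop lemma* of Madiman and Barron [2007, Lemma 2], which descends from Hoeffding [1948] and Efron and Stein [1981]. We prove it with the martingale decomposition used in textbook proofs of the Efron–Stein inequality [Boucheron *et al.*, 2013]. Gavinsky et al. [2015] give exponential tail bounds under the same kind of dependence.

Lemma 2 is an explicit form of Lemma 2 of Procaccia et al., which builds on Jiang et al. [2014]. Comparing the probabilities of rankings by exchanging two coordinates is a classical technique [Savage, 1957; Hollander *et al.*, 1977]. Our contribution is to notice that variance drop handles all the correlation in this model, and to obtain the uniform constant directly from the order of the errors.

More broadly, Pivato [2017] proves jury theorems for electorates whose average covariance tends to zero, with applications to social networks. Lemma 1 shows that a condition of this kind holds automatically for independent conversations. Braha and de Aguiar [2026] study the correctness of the majority in a different model, with repeated interaction and committed voters.

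## 3 Preliminaries

Fix a set $A$ of $m\ge2$ alternatives, and write $\mathcal L(A)$ for its $m!$ rankings. For $\tau\in\mathcal L(A)$, the position of $a$ is $\tau(a)$, and $a\succ_\tau b$ means $\tau(a)<\tau(b)$. Exchanging the positions of $a$ and $b$ gives the ranking $\tau_{a\leftrightarrow b}$. A voting rule turns a list of rankings into one ranking. Three kinds of rules concern us.

- *PM-c rules* [Caragiannis *et al.*, 2013]. A rule is pairwise-majority consistent if it returns $\tau$ whenever each comparison $a\succ_\tau b$ is supported by a strict majority of the votes.
- *Strict positional scoring rules.* Given $\alpha_1>\dots>\alpha_m$, a vote $\tau$ contributes $\alpha_{\tau(a)}$ points to $a$. The output lists the alternatives by decreasing total.
- *The modal ranking rule* [Caragiannis *et al.*, 2014]. The output is a most frequent vote.

Ties may be broken in any way.

## 4 The Model

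We use the model of Procaccia et al. [2015]. The $n$ voters are the vertices of a graph $G=(V,E)$, and $E(v)$ is the set of edges at $v$.

- *Ground truth.* Alternative $a$ has quality $\mu_a$, and $\sigma^*$ lists the alternatives by decreasing quality. There is a constant $\Delta>0$ such that $\mu_a-\mu_b\ge\Delta$ whenever $a\succ_{\sigma^*}b$. (Section 4 of Procaccia et al. prints this inequality in the opposite direction; their proof uses the direction given here. For fixed distinct qualities, one can take $\Delta$ to be the smallest gap.)
- *Conversations.* Edge $e$ carries a vector $X_e=(X_{e,a})_{a\in A}$. The variables $X_{e,a}\sim\mathcal N(\mu_a,\nu^2)$, where $\nu>0$, are mutually independent.
- *Votes.* Voter $v$ has fixed nonnegative weights $w_v(e)$, $e\in E(v)$, that sum to 1. Her vote $\sigma_v$ lists the alternatives in decreasing order of $Y_{v,a}=\sum_{e\in E(v)}w_v(e)X_{e,a}$. Ties have probability zero. We write $p_v(\tau)=\Pr[\sigma_v=\tau]$.

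## 5 Equal Variance

We first deal with the correlation between votes.

**Lemma 1.** *For each voter $v$, let $Z_v\in[-1,1]$ be a function of $(X_e)_{e\in E(v)}$ with $\mathbb E[Z_v]\ge\beta>0$. Then*

$$\Pr\Big[\sum_{v\in V}Z_v\le0\Big]\le\frac{2}{\beta^2n}.$$

The idea is that learning the outcome of one conversation changes our forecast for at most two voters. Only the independence of the conversations is used.

*Proof.* Number the edges $e_1,e_2,\dots$. For a bounded function $Z$ of the conversations, put

$$D_iZ=\mathbb E[Z\mid X_{e_1},\dots,X_{e_i}]-\mathbb E[Z\mid X_{e_1},\dots,X_{e_{i-1}}].$$

These increments sum to $Z-\mathbb E[Z]$. They are orthogonal: for $i<j$, conditioning on the first $j-1$ conversations fixes $D_iZ$ and leaves $D_jZ$ with mean zero. Hence

$$\operatorname{Var}(Z)=\sum_i\mathbb E[(D_iZ)^2].\tag{1}$$

If $e_i\notin E(v)$, then $X_{e_i}$ is independent of $(Z_v,X_{e_1},\dots,X_{e_{i-1}})$, so $D_iZ_v=0$. Thus, for $S=\sum_vZ_v$, the sum $D_iS=\sum_vD_iZ_v$ has at most two nonzero terms, and $(D_iS)^2\le2\sum_v(D_iZ_v)^2$. Taking expectations, summing over $i$, and applying (1) on both sides gives

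$$\operatorname{Var}(S)\le2\sum_v\operatorname{Var}(Z_v)\le2n.$$

Since $\mathbb E[S]\ge\beta n$, Chebyshev's inequality gives $\Pr[S\le0]\le2n/(\beta n)^2$. ■

Next we show that each vote leans toward the truth. Define

$$\gamma=\frac{1-e^{-\Delta^2/\nu^2}}{m!}>0.$$

**Lemma 2.** *Suppose that $a\succ_{\sigma^*}b$ and $a\succ_\tau b$. For every voter $v$, the difference $p_v(\tau)-p_v(\tau_{a\leftrightarrow b})$ is nonnegative, and it is at least $\gamma$ if $\tau=\sigma^*$.*

*Proof.* The errors $Y_{v,c}-\mu_c$, $c\in A$, are i.i.d. centered Gaussians with variance $s^2=\nu^2\sum_ew_v(e)^2\in(0,\nu^2]$. So $(Y_{v,c})_{c\in A}$ has density proportional to $e^{-\|y-\mu\|^2/(2s^2)}$.

Exchanging the coordinates $y_a$ and $y_b$ preserves volume, maps the vectors ranked as $\tau$ onto those ranked as $\tau_{a\leftrightarrow b}$, and adds $2(\mu_a-\mu_b)(y_a-y_b)$ to $\|y-\mu\|^2$. Therefore, with $\mathbb I$ denoting an indicator,

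$$p_v(\tau)-p_v(\tau_{a\leftrightarrow b})=\mathbb E\Big[\mathbb I[\sigma_v=\tau]\Big(1-e^{-(\mu_a-\mu_b)(Y_{v,a}-Y_{v,b})/s^2}\Big)\Big].$$

The integrand is nonnegative, because $\sigma_v=\tau$ implies $Y_{v,a}\ge Y_{v,b}$.

Now let $\tau=\sigma^*$. By symmetry, with probability $1/m!$ the errors themselves decrease along $\sigma^*$. On this event they only widen the gaps between the qualities, so $\sigma_v=\sigma^*$ and $Y_{v,a}-Y_{v,b}\ge\mu_a-\mu_b\ge\Delta$. The integrand is then at least $1-e^{-\Delta^2/\nu^2}$, so its expectation is at least $\gamma$. ■

We can now prove the main theorem. For a strict scoring rule, let $\kappa=\min_{i<m}(\alpha_i-\alpha_{i+1})/(\alpha_1-\alpha_m)>0$. For the other rules, let $\kappa=1$.

**Theorem 1.** *For every network and every choice of weights, each PM-c rule, each strict positional scoring rule, and the modal ranking rule returns $\sigma^*$ with probability at least*

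$$1-\frac{2\,m!}{\kappa^2\gamma^2\,n}.$$

*In particular, all of these rules are accurate in the limit.*

Theorem 1 of Procaccia et al. [2015] is the last sentence of this statement, under the additional hypothesis that $\sum_ew_v(e)^2\le\Delta^2/(8\nu^2\ln|E(v)|)$ for every voter whose degree is at least some constant.

*Proof of Theorem 1.* For each rule we give at most $m!$ functions $h:\mathcal L(A)\to[-1,1]$ with two properties:

1. The rule returns $\sigma^*$ if all of the tallies $\sum_vh(\sigma_v)$ are positive.
2. Each $h$ satisfies $\mathbb E[h(\sigma_v)]\ge\kappa\gamma$ for every voter $v$.

The theorem then follows from Lemma 1, with $Z_v=h(\sigma_v)$, and a union bound.

**PM-c Rules.** For each pair $a\succ_{\sigma^*}b$, let $h(\tau)$ be $1$ if $a\succ_\tau b$ and $-1$ otherwise. Property 1 is the definition of a PM-c rule. Since $h(\tau_{a\leftrightarrow b})=-h(\tau)$, pairing each ranking with its swap gives

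$$\mathbb E[h(\sigma_v)]=\sum_{\tau:\,a\succ_\tau b}h(\tau)\big(p_v(\tau)-p_v(\tau_{a\leftrightarrow b})\big)\ge h(\sigma^*)\,\gamma.\tag{2}$$

Indeed, by Lemma 2 every term is nonnegative, and the term $\tau=\sigma^*$ is at least $h(\sigma^*)\gamma$. As $h(\sigma^*)=1$, property 2 holds.

**Strict Scoring Rules.** For each pair $a\succ_{\sigma^*}b$, let $h(\tau)=(\alpha_{\tau(a)}-\alpha_{\tau(b)})/(\alpha_1-\alpha_m)$. A positive tally means that $a$ outscores $b$, which gives property 1. This $h$ also changes sign under the swap, and $h(\tau)\ge\kappa$ whenever $a\succ_\tau b$. So (2) holds again and gives property 2.

**Modal Ranking Rule.** For each ranking $\rho\ne\sigma^*$, let $h(\tau)=\mathbb I[\tau=\sigma^*]-\mathbb I[\tau=\rho]$. A positive tally means that $\sigma^*$ is more frequent than $\rho$, which gives property 1. Sort $\rho$ into $\sigma^*$ by repeatedly swapping an adjacent pair that is in the wrong order. By Lemma 2, no swap decreases $p_v$, and the last swap increases it by at least $\gamma$. Thus $\mathbb E[h(\sigma_v)]=p_v(\sigma^*)-p_v(\rho)\ge\gamma$, which is property 2. ■

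## 6 Unequal Variance

Suppose now that the independent estimates are $X_{e,a}\sim\mathcal N(\mu_a,\nu_{e,a}^2)$, with all $\nu_{e,a}^2\le\nu^2$. Procaccia et al. [2015, Theorems 2 and 3] show that Borda count and the modal ranking rule can fail here, while PM-c rules remain accurate in the limit under the condition on the weights. That condition can again be dropped. Let $\Phi$ be the standard normal distribution function, and put $\beta=2\Phi\big(\Delta/(\sqrt2\,\nu)\big)-1>0$.

**Theorem 2.** *With unequal variances bounded by $\nu^2$, for every network and every choice of weights, each PM-c rule returns $\sigma^*$ with probability at least $1-m(m-1)/(\beta^2n)$.*

*Proof.* Fix $a\succ_{\sigma^*}b$, and let $Z_v$ be $1$ if $a\succ_{\sigma_v}b$ and $-1$ otherwise. The Gaussian $Y_{v,a}-Y_{v,b}$ has mean at least $\Delta$ and variance at most $2\nu^2$, so $\mathbb E[Z_v]\ge\beta$. Apply Lemma 1 and take a union bound over the $\binom m2$ pairs. ■

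## 7 Discussion

We close with three remarks, none of which is needed for the proofs above.

**Group conversations.** Suppose that each conversation is heard by at most $k$ voters. In the proof of Lemma 1, $D_iS$ then has at most $k$ nonzero terms, so Cauchy–Schwarz replaces the factor 2 by $k$. Nothing else changes. Both theorems therefore give accuracy in the limit whenever $k=o(n)$.

**Opinions on vertices.** Procaccia et al. also consider attaching the independent estimates to voters, who average over themselves and their neighbors, and they give a counterexample on the star. For Gaussian opinions, this is the group model with $k$ equal to the maximum degree plus one. Accuracy in the limit thus holds on every sequence of networks with maximum degree $o(n)$.

**Rate of convergence.** One citation makes the error bound exponential. Theorem 1.1 of Gavinsky et al. [2015] implies the following: if $n$ indicators are functions of independent variables, each of which affects at most two indicators, then their average differs from its mean by $\varepsilon$ or more with probability at most $2e^{-\varepsilon^2n}$. Apply this to the indicators $\mathbb I[\sigma_v=\tau]$, for each $\tau$, with $\varepsilon=\kappa\gamma/m!$. If all $m!$ deviations are smaller than $\varepsilon$, every tally in the proof of Theorem 1 is positive. The error probability there is consequently at most $2\,m!\,e^{-(\kappa\gamma/m!)^2n}$.

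## References

[Boucheron *et al.*, 2013] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.

[Braha and de Aguiar, 2026] D. Braha and M. A. M. de Aguiar. Majority correctness in social networks: From well-mixed electorates to complex networks. arXiv:2607.14288, 2026.

[Caragiannis *et al.*, 2013] I. Caragiannis, A. D. Procaccia, and N. Shah. When do noisy votes reveal the truth? In *Proc. of 14th EC*, pages 143–160, 2013.

[Caragiannis *et al.*, 2014] I. Caragiannis, A. D. Procaccia, and N. Shah. Modal ranking: A uniquely robust voting rule. In *Proc. of 28th AAAI*, pages 616–622, 2014.

[Conitzer, 2013] V. Conitzer. The maximum likelihood approach to voting on social networks. In *Proc. of 51st Allerton*, pages 1482–1487, 2013.

[Efron and Stein, 1981] B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 9(3):586–596, 1981.

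[Gavinsky *et al.*, 2015] D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1):99–108, 2015. arXiv:1205.1478.

[Hoeffding, 1948] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

[Hollander *et al.*, 1977] M. Hollander, F. Proschan, and J. Sethuraman. Functions decreasing in transposition and their applications in ranking problems. *Annals of Statistics*, 5(4):722–733, 1977.

[Jiang *et al.*, 2014] A. X. Jiang, L. S. Marcolino, A. D. Procaccia, T. Sandholm, N. Shah, and M. Tambe. Diverse randomized agents vote to win. In *Proc. of 28th NIPS*, pages 2573–2581, 2014.

[Madiman and Barron, 2007] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. *IEEE Transactions on Information Theory*, 53(7):2317–2329, 2007. arXiv:cs/0605047.

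[Pivato, 2017] M. Pivato. Epistemic democracy with correlated voters. *Journal of Mathematical Economics*, 72:51–69, 2017.

[Procaccia *et al.*, 2015] A. D. Procaccia, N. Shah, and E. Sodomka. Ranked voting on social networks. In *Proc. of 24th IJCAI*, 2015. Numbering follows the full version with appendices.

[Savage, 1957] I. R. Savage. Contributions to the theory of rank order statistics — the "trend" case. *Annals of Mathematical Statistics*, 28(4):968–977, 1957.
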